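# The Round Complexity of Learning DFA from Examples and Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact learning of an n-state deterministic finite automaton (dfa) from membership and equivalence queries takes Θ(n/log n) parallel steps. We show that nearly all of this sequentiality disappears when random examples take the place of equivalence queries, and we determine how much is left. Under any distribution, dfa can be PAC-learned by dfa in polynomial time with O(√log n) rounds of membership queries. If pseudorandom functions exist in NC¹, then Ω(√log n) rounds are necessary. The upper bound is one point of a trade-off between rounds and queries. We also give a CRCW PRAM learner that outputs a dfa in logarithmic time.

## 1. Introduction

Query learners for finite automata choose their questions in the light of earlier answers. We ask how much of this interaction is necessary. The standard positive result is due to Angluin.

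**Proposition 1.1.** [1] Dfa are exactly learnable in polynomial time from membership and equivalence queries. They are also PAC-learnable in polynomial time from membership queries and random examples.

Balcázar, Díaz, Gavaldà and Watanabe settled the parallel complexity of the first problem. Their lower bound uses a simulation of Bshouty and Cleve [8].

**Proposition 1.2.** [3, 4] With polynomially many processors, exact learning of n-state dfa on a CRCW PRAM takes time Θ(n/log n).

The hard targets in that proof are small finite languages, whose words the teacher discloses one at a time. A PAC learner handles such targets by memorizing its sample. So the proof does not tell us whether discovering the structure of an automaton is itself a sequential task.

The PAC model isolates this question. A *round* is a batch of membership queries, all chosen before any of them is answered. Running the algorithm of [3, 4] against a sample takes O(n/log n) rounds. Kearns and Valiant [12] showed that, under cryptographic assumptions, at least one round is needed. We know of no better earlier bounds in terms of n. Our main result closes this gap.

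**Theorem 1.3.** Consider polynomial time PAC learners for n-state dfa that output dfa, on examples of length at most m.

1. Some such learner reaches error ε with confidence 1−δ in O(√log(nm/εδ)) rounds.
2. If pseudorandom functions exist in NC¹, then every such learner needs Ω(√log n) rounds, already for m = n and ε = δ = 1/4.

Both parts allow randomized learners and hypotheses of any polynomial size. Part 2 needs some assumption: if P = NP, a smallest consistent dfa can be found without queries.

Section 3 proves the lower bound. The target hides a decryption routine under log n levels of one-bit checks. To get through t unexplored levels, a query must guess about t²/2 bits.

Section 4 proves that t levels of a suitable divide-and-conquer can always be carried out in one round, at a cost of 2^{O(t²)} times a polynomial. Taking t near √log n matches the lower bound.

Section 5 charges for computation as well. It gives a learner that runs in parallel time O(log m), so dfa are NC-learnable in the sense of Vitter and Lin [19] once membership queries are allowed. We also observe there that the lower bound depends on the hypothesis being deterministic.

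Several ingredients are borrowed. Signatures were first used against membership queries by Angluin and Kharitonov [2]. Repeating an input so that a dfa can compute on it is due to Pitt and Warmuth [16]. Lemma 3.2 combines the one-way lower bound for the index function (see [13]) with a hybrid argument like Nisan's [15]. Exposing a secret layer by layer follows Karp, Upfal and Wigderson [11]. The binary counter of Section 4 resembles Bennett's checkpoint schedule [6]. For rounds as a resource in property testing, see [9].

## 2. Preliminaries

Let Σ = {0,1}, and let λ be the empty string. We write x[i,j] for the symbols of x in positions i+1,…,j, so that x[i,k]x[k,j] = x[i,j]. The logarithm log is binary.

### Notions and Notations for Learning in Rounds

The target is a language L ⊆ Σ* accepted by a dfa with at most n states. A learner receives n, m, ε, δ and independent labeled examples from an unknown distribution on Σ^{≤m}. It may ask membership queries about any strings. With probability at least 1−δ, it must output a dfa whose error under the distribution is at most ε. *Polynomial time* means polynomial in n, m, 1/ε and 1/δ. We may assume that all examples are drawn at the start.

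**Fact 1** (Occam's razor [7]). The probability that some dfa with at most k states and error above ε is consistent with s random examples is at most 2^k k^{2k} e^{−εs}.

In the algorithms we pad every example on the right to length m with a new symbol #. Let Γ = Σ ∪ {#}, and let X ⊆ Γ^m be the padded sample. For w ∈ Γ^m, put f(w) = 1 if erasing all # from w gives a word of L, and f(w) = 0 otherwise. One membership query gives one value of f.

A *test set at position ℓ* is a set W ⊆ Γ^{m−ℓ}. For u, u′ ∈ Γ^ℓ, write u ≡_W u′ if f(uv) = f(u′v) for all v ∈ W.

**Fact 2.** The relation ≡_W has at most n classes. If W is a union of test sets and P ⊆ Γ^ℓ, then the union of fewer than n of these sets induces the same relation on P.

Indeed, strings that reach the same target state are equivalent. For the second statement, go through the sets and keep only those that split a class.

A *layered program* has states on levels 0,…,m, one start state on level 0, partial deterministic transitions from each level to the next, and outputs on level m. A layered program with k states that agrees with f on X yields a dfa with k+1 states that is consistent with the sample. To obtain it, make a state on level ℓ accepting if #^{m−ℓ} leads from it to output 1. Then delete the #-transitions and send missing transitions to a rejecting sink.

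### The Cryptographic Assumption

Only Section 3 uses the following assumption.

**Assumption PRF.** There is a polynomial time family of functions g_k : Σ^κ → Σ that is pseudorandom against polynomial size circuits, and in which every g_k has a Boolean formula of size polynomial in κ.

This follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring [14]. We use two standard consequences.

*Encryption.* To encrypt a bit β, choose a random r ∈ Σ^κ, and write polynomially many copies of r followed by g_k(r)⊕β. Numbers in {0,…,M−1}, with M a power of two, are encrypted bit by bit. Polynomial size circuits cannot distinguish an encryption oracle from one that always returns a fresh encryption of 0.

By Barrington's theorem [5], g_k has a branching program of width 5 and polynomial length. By taking one bit from each copy of r, a layered program of width O(M) can therefore decrypt. We let this program return some number on every string of the right length.

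*Signatures.* One-way functions imply a signature scheme that is existentially unforgeable under chosen message attack [18]. That is, a polynomial size circuit with the verification key and a signing oracle has negligible probability of producing a valid signature on a new message. As usual, signing is stateless and verification is deterministic.

## 3. Query Rounds

**Theorem 3.1.** Under Assumption PRF, for every polynomial time learner that outputs dfa there is a constant c > 0 with the following property. For all large n, the learner uses at least c√log n rounds in the worst case on input m = n, ε = δ = 1/4.

Fix a large κ, and put d = ⌊log κ⌋, M = 2^{4d} and [M] = {0,…,M−1}. Take the complete binary tree of depth d, and denote the children of v by v0 and v1.

We assign random values y_v ∈ [M] from the root downward. The value of the root is uniform. At an internal node v, choose a uniform *pointer* p_v ∈ [M], and a *table* Z_v ∈ [M]^M that is uniform subject to Z_v[p_v] = y_v. Then set

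$$y_{v0}=p_v,\qquad y_{v1}=y_v .$$

Define a sequence of *fields* F(v). For a leaf it consists of one field, an encryption of y_v. For an internal node,

$$F(v)=F(v0),\ Z_v,\ p_v,\ F(v1).$$

A small automaton cannot store Z_v. To find y_v, it must either decode F(v0) before the table goes by, or decode F(v1). So it must eventually decrypt some leaf. The next lemma makes this precise.

**Lemma 3.2.** Replace all leaf fields by fixed strings. Let a deterministic device with at most S states read F(root) one field at a time, with transitions that may depend on the position. Then it predicts the parity of y_root with probability at most 1/2 + 2^d η, where η = √(ln S/(2M)).

**Proof.** Call a random pair *γ-free* if it is within statistical distance γ of a pair whose components are independent and whose first component is uniform on [M].

Let v have height h, and suppose that the state before F(v) is independent of y_v and F(v). We show that (y_v, state after F(v)) is γ_h-free, where γ_0 = 0 and γ_h = 2γ_{h−1}+η. The case h = 0 is clear.

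For h > 0, we may equivalently draw p_v and Z_v independently and uniformly, and put y_v = Z_v[p_v]. By induction, at a cost of γ_{h−1} we may assume that the state after F(v0) is independent of (p_v, Z_v). Let q be the state after Z_v. Then p_v is independent of (Z_v, q). Since the entries of Z_v are independent, mutual information in nats satisfies

$$I(y_v;\,q,p_v)=\frac1M\sum_{j}I(Z_v[j];\,q)\le\frac{\ln S}{M}.$$

By Pinsker's inequality, at a further cost of η we may assume that the state after p_v is independent of y_v. Given y_v, the sequence F(v1) is independent of everything read so far. Induction therefore applies to it, at a cost of γ_{h−1}. Finally, γ_d ≤ 2^d η. □

**Proof of Theorem 3.1.** We describe the examples and the target, and then simulate the teacher without decrypting.

*The examples.* Choose an encryption key and a pair of signature keys. To generate an example, draw F(root) = F_1,…,F_B and uniform *nonces* N_0,…,N_B ∈ Σ^κ. The example consists of B blocks of fixed lengths. Block i contains:

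- the message (N_{i−1}, F_i, N_i);
- a signature on (i, N_{i−1}, F_i, N_i);
- for each gate of a NAND circuit that verifies this signature, three consecutive bits giving the inputs and output of the gate.

The index i and the verification key are wired into the circuit. The label of the example is the parity of y_root.

Now let w be any string of the same length. A block of w is *well formed* if every triple is a correct NAND evaluation, every gate input equals its source, and the circuit outputs 1.

*Joint i* lies between blocks i and i+1. It is *broken* unless both blocks are well formed and their copies of N_i agree. Each condition involved says that a sum modulo 2 of functions of at most three consecutive bits is zero. Let σ_i(w) be the vector of these sums. Thus joint i is broken exactly when σ_i(w) ≠ 0.

A stretch of two or more blocks is *intact* if no joint inside it is broken. Let b(v) be the number of broken joints inside the stretch that holds F(v).

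*The target.* For each depth j < d and each joint i, choose an independent uniform bit vector α_{j,i}. A node v at depth j *passes* if ⟨α_{j,i}, σ_i(w)⟩ = 0 modulo 2 for every joint i inside its stretch. For fixed w, this happens with probability 2^{−b(v)}.

Read the fields of w from their fixed positions. For a leaf v, let val(v) be the result of the decryption program on its field. For an internal node, let

$$
\mathrm{val}(v)=\begin{cases}
0&\text{if } v \text{ does not pass},\\
Z_v[p_v]&\text{if } v \text{ passes and } \mathrm{val}(v0)=p_v,\\
\mathrm{val}(v1)&\text{otherwise.}
\end{cases}\tag{1}
$$

The target L consists of the strings of the right length for which val(root) is odd. On an example, val(v) = y_v for every v, so the labels agree with L.

**Claim 1.** L has a dfa whose size is bounded by a fixed polynomial in κ.

**Proof.** The dfa stores its position and the last two bits. For each depth it also stores two partial inner products, one for each joint next to the current block, and one bit recording whether the current node at that depth has failed. These bits contribute a factor 8^d ≤ κ³. They tell the dfa, at the end of each node's stretch, whether the node passes.

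Let ω_h be the further width needed to evaluate a node v of height h. The dfa computes j = val(v0), copies Z_v[j] as the table goes by, and compares p_v with j. If they agree, it holds Z_v[j] while F(v1) goes by. Otherwise it evaluates v1 and holds nothing else. Hence ω_0 = O(M) and ω_h ≤ max(ω_{h−1}+M, 2M²). □

For a suitable absolute constant c_1, take κ = ⌊n^{1/c_1}⌋. Then both the size of the target and the length of the examples are at most n. Let Q = poly(κ) bound the learner's running time, and put

$$t=\left\lceil\sqrt{2\log(Q\kappa^2)}\,\right\rceil .$$

Suppose that the learner uses at most r ≤ d/t rounds. Since d/t = Ω(√log n), it suffices to reach a contradiction. In all simulations we stop the learner if it exceeds Q steps or r rounds.

*The simulated teacher.* A query of the wrong length is answered "no". Any other query w in round ρ is answered by the parity of Eval(root), where Eval(v) proceeds as follows.

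1. If v has depth ρt, *give up* and answer "no" to the whole query.
2. If v does not pass, return 0.
3. If the stretch F(v0), Z_v, p_v or the stretch Z_v, p_v, F(v1) is intact, return Z_v[p_v].
4. Otherwise compute Eval(v0) and Eval(v1), and combine them as in (1).

Since ρt ≤ d, this teacher never decrypts. In round ρ it uses α_{j,i} only for j < ρt.

**Claim 2.** The simulated teacher ever gives up with probability at most 1/κ.

**Proof.** Suppose that v reaches step 4. Then both stretches of step 3 contain broken joints. The first stretch is disjoint from F(v1), and the second from F(v0). Hence

$$b(v)\ge 1+\max\{b(v0),\,b(v1)\}.$$

Fix a query of round ρ and a node at depth ρt. If Eval reaches this node, then its ancestors at distances 1,…,t have at least 1,…,t broken joints respectively, and all of them pass.

The condition on broken joints depends only on the query. The query is independent of all α_{j,i} with j ≥ (ρ−1)t, and the t ancestors use such vectors at t different depths. So the node is reached with probability at most 2^{−t(t+1)/2}. Summing over nodes and queries gives at most Q·2^d·2^{−t²/2} ≤ 1/κ. □

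**Claim 3.** With probability 1−o(1), all simulated answers agree with L.

**Proof.** Call a query *forged* if, for some i, its block i is well formed but carries a message that occurs in block i of no training example. The simulation can be run with a signing oracle in place of the signing key. So forged queries occur with negligible probability. The probability that two nonces in the sample coincide is also negligible. Exclude these two events and that of Claim 2.

All messages in an intact stretch now come from a single training example, since adjacent messages share a nonce. By induction on height, every node u whose blocks lie in such a stretch has val(u) = y_u, with y_u taken from that example.

Consider step 3. If the first stretch is intact, then val(v0) = p_v. If the second is intact, then val(v1) = Z_v[p_v]. In either case (1) gives val(v) = Z_v[p_v]. Steps 2 and 4 follow (1) directly. □

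Thus, with probability at least 3/4−o(1), the simulated learner outputs a dfa H with error at most 1/4.

We use this to attack the encryption. Given an encryption oracle, choose the signature keys and the vectors α, generate examples, and run the simulation. Test H on κ fresh examples, and accept if it errs on at most a third of them. With the true oracle, we accept with probability at least 3/4−o(1).

Suppose instead that the oracle always encrypts 0. Fix the keys and H, and fix the ciphertexts, nonces and signing coins of a fresh example. These are independent of that example's tables and pointers, and each block is now a function of its own field alone. So Lemma 3.2 applies, with S ≤ Q ≤ 2^κ. Since 2^d η = O(κ^{−1/2}), the error of H is at least 1/2−o(1). We therefore accept with probability o(1), which contradicts the security of the encryption. □

## 4. Trade-off Between the Number of Rounds and the Number of Queries

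We now show that the cost 2^{Θ(t²)} met in Section 3 suffices for every target.

**Theorem 4.1.** There are a constant c_0 and a randomized algorithm with the following properties. Given n, m, a labeled sample of at most s strings from Σ^{≤m}, and an integer t ≥ 2 log log(2ms)+c_0, the algorithm

(a) uses at most 1 + 2 log(ms)/t rounds;

(b) runs in time 2^{O(t²)}·poly(n,m,s);

(c) with probability at least 1/2 outputs a consistent dfa with at most 2^{3t/2} n m⁴ s^{3/4}+3 states, and otherwise reports failure.

**Remark.** The size is sublinear in s, as Fact 1 requires. This is the reason for the exponent 1/4 in the weights below.

**Proof.** Put K = 2^t and J = t+3, so that 8K = 2^J. We take c_0 ≥ 6.

The algorithm cuts the sample strings into shorter and shorter segments. At each cut, the string read so far is replaced by one of a few start strings. When all segments have length one, the start strings serve as states.

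### Plans

A *plan* consists of the following data.

- There is a set of *tasks*. Each task τ has, at each position ℓ = 1,…,m, a test set W^τ_ℓ of size at most n.
- Each x ∈ X is divided into consecutive nonempty segments x[b,e]. Each segment has a task and a *start string* u ∈ Γ^b. Different segments of the same x have different tasks.

For such a segment, with task τ, and for b < ℓ ≤ e, we call (x,ℓ) a *point* of τ. The point is *interior* if ℓ < e. Its *type* is the triple consisting of τ, ℓ and the class of u·x[b,ℓ] under W^τ_ℓ. Its *action* is:

- "continue", if ℓ < e;
- "go to (τ′,u′)", if ℓ = e < m, where τ′ and u′ belong to the next segment of x;
- "output f(x)", if ℓ = m.

We require three properties.

**(P1)** Points of equal type have equal actions.

**(P2)** All first segments have the same task.

**(P3)** Each task occurs with at most nm start strings.

The algorithm will always know the types of all points.

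For an interior point, let c(x,ℓ) be the set of y ∈ X such that (y,ℓ) has the same type as (x,ℓ). By (P1), these points are interior too. The *weight* of the segment x[b,e] is

$$\sum_{b<\ell<e}|c(x,\ell)|^{1/4}.$$

The weight of a plan is the largest weight of its segments.

The initial plan has one task and one segment per string. Its test sets are empty, except that W_m = {λ}. Its weight is at most T_0 = m s^{1/4}.

In a plan of weight below 1, every segment has length one. Such a plan gives a layered program that agrees with f on X. The states are the pairs (task, start string) that occur, together with two output states. A segment with task τ, start string u and letter a defines the a-transition from (τ,u) by the action at its end. This is well defined by (P1), and (P2) supplies the start state.

We show how one round turns a plan of weight at most T into a plan of weight at most T/√K with 8K times as many tasks. All tasks are treated separately and in the same round. So fix a task τ and write W_ℓ for W^τ_ℓ. From now on, x and y range over strings that have a segment in τ. That segment is x[b_x,e_x], and its start string is u_x.

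### The queries

A *ranking* ξ assigns an independent uniform number in [0,1] to each interior point of τ. Such a point (y,ℓ) is a *candidate* for ξ if

$$\xi(y,\ell)\le K^4\,|c(y,\ell)|^{-3/4}/T .$$

A *route* of ξ with j ≤ J jumps is a sequence y_0, ℓ_1, y_1, …, ℓ_j, y_j in which ℓ_1 < … < ℓ_j, each (y_{i−1},ℓ_i) is a candidate, and y_i ∈ c(y_{i−1},ℓ_i). Its *word* is

$$u_{y_0}\;y_0[b_{y_0},\ell_1]\;y_1[\ell_1,\ell_2]\cdots y_j[\ell_j,e_{y_j}].$$

For j = 0, the word is the start string of y_0 followed by its whole segment.

The expected number of jumps available from a given y is at most

$$\sum_{b_y<\ell<e_y}|c(y,\ell)|\cdot K^4|c(y,\ell)|^{-3/4}/T\;\le\;K^4 .$$

The jumps of a route occur at different positions, so they depend on independent ranks. The expected number of routes is therefore at most 2sK^{4J} = s·2^{O(t²)}.

Let V_ℓ(ξ) be the set of all tests w[ℓ,ℓ′]v, where w is the word of a route of ξ, ℓ ≤ ℓ′ ≤ |w|, and v ∈ W_{ℓ′}. Draw independent rankings ξ_0,…,ξ_R, with R to be fixed later. Put

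$$V_\ell=W_\ell\cup V_\ell(\xi_1)\cup\dots\cup V_\ell(\xi_R).$$

Let P_ℓ be the set of prefixes of length ℓ of the words of routes of ξ_0. **In this round we query all strings of P_ℓ·V_ℓ, for every ℓ.**

Leaving ξ_0 out of V_ℓ keeps the tests independent of ξ_0. The next claim shows that this costs little.

**Claim 1.** With probability at least 1−nm/(R+1), the relation induced by V_ℓ on Γ^ℓ refines the one induced by V_ℓ(ξ_0), for every ℓ.

**Proof.** Fix ℓ. Call i ∈ {0,…,R} essential if omitting V_ℓ(ξ_i) changes the relation induced by the union of all R+1 sets. An essential index belongs to every subfamily that induces the full relation. By Fact 2, there are fewer than n essential indices. By symmetry, 0 is essential with probability at most n/(R+1). Now sum over ℓ. □

We call the event of Claim 1 *good*. From here on, routes and candidates refer to ξ_0.

### The cuts

For an integer a ≥ 1, let ν(a) be the number of trailing zeros in its binary expansion, and let a⁻ = a−2^{ν(a)}.

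Each x has a *counter*, initially 0, which records its number of cuts. We define strings z_a(x,ℓ) ∈ Γ^ℓ, starting with z_0(x,ℓ) = u_x·x[b_x,ℓ]. For ℓ = 1,…,m−1 in turn, do the following.

1. Partition the strings x with b_x < ℓ < e_x into *groups*. Two strings belong to the same group if they have the same old type at ℓ, the same counter a, and V_ℓ-equivalent strings z_a(·,ℓ).
2. Call a group C ⊆ c(x,ℓ) *large* if |C| ≥ |c(x,ℓ)|/K⁴. Cut C if it is large and has a member y with
$$\xi_0(y,\ell)\le K|C|^{-3/4}/T .$$
The first such y is the *leader* of C.
3. When C is cut, increase the counters of its members by one. If a is the new value and y is the leader, define
$$z_a(x,\ell')=z_{a^-}(y,\ell)\;x[\ell,\ell']\qquad(x\in C,\ \ell\le\ell'\le e_x).\tag{2}$$

The algorithm fails if a counter reaches 2^J. The strings z_a(x,·) remain defined up to position e_x after later cuts.

Since C is large, (y,ℓ) is a candidate. Hence (2) extends a route that ends in y by a jump to x. By induction, z_a(x,e_x) is the word of a route that ends in x and has as many jumps as a has binary ones, none of them later than the a-th cut of x. So every z_a(x,ℓ) lies in P_ℓ, and the procedure needs no further queries.

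Using a⁻ in (2), rather than a−1, is what keeps the number of jumps small. We must check that it preserves the old types.

**Claim 2.** On the good event, z_a(x,ℓ) is W_ℓ-equivalent to z_0(x,ℓ) wherever it is defined.

**Proof.** Let (x,ℓ) be a point, let z, z′ ∈ Γ^ℓ, and let 0 ≤ q ≤ J. Say that z and z′ are *q-close at (x,ℓ)* if

$$z\,w[\ell,\ell']\ \equiv_{W_{\ell'}}\ z'\,w[\ell,\ell']$$

whenever ℓ ≤ ℓ′ ≤ |w| and w is the word of a route that begins with x and has at most q jumps, all after position ℓ. This is an equivalence relation, and it becomes weaker as q decreases. It has three further properties.

(i) If z and z′ are V_ℓ-equivalent, they are J-close at (x,ℓ). This follows from the good event.

(ii) If z and z′ are q-close at (x,ℓ) and ℓ ≤ k ≤ e_x, then z·x[ℓ,k] and z′·x[ℓ,k] are q-close at (x,k). This holds because every route considered at k is also considered at ℓ.

(iii) In (ii), suppose also that q ≥ 1, that k > ℓ, and that (x,k) is a candidate. Then the two extended strings are (q−1)-close at (x′,k) for every x′ ∈ c(x,k). To see this, put x, k in front of any route considered at (x′,k).

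We prove the following statement by induction on a.

(∗) If the a-th cut of x is at ℓ, then z_a(x,ℓ) and z_{a⁻}(x,ℓ) are (J−ν(a))-close at (x,ℓ).

Let ν = ν(a), and let y be the leader of the group. For 0 ≤ i < ν, the number a−2^i has exactly i trailing zeros, and (a−2^i)⁻ = a−2^{i+1}. So repeated use of the map a ↦ a⁻ gives the chain

$$a-1,\ a-2,\ a-4,\ \dots,\ a-2^{\nu}=a^- .$$

When ν = 0, the chain has one term and no links. For both x and y, each link corresponds to a cut before ℓ, at which the induction hypothesis gives closeness of order at least J−ν+1.

Move the links of x to (x,ℓ) by (ii). Move the links of y to (x,ℓ) by (iii), which applies because (y,ℓ) is a candidate and x ∈ c(y,ℓ). Writing ≈ for (J−ν)-closeness at (x,ℓ), we obtain

$$z_a(x,\ell)=z_{a^-}(y,\ell)\approx z_{a-1}(y,\ell)\approx z_{a-1}(x,\ell)\approx z_{a^-}(x,\ell).$$

The middle step is (i), since x and y belong to one group. This proves (∗).

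Now follow the chain a, a⁻, (a⁻)⁻, …, 0, using (∗) and (ii). It shows that z_a(x,ℓ) and z_0(x,ℓ) are 0-close at (x,ℓ). Taking ℓ′ = ℓ in the definition gives the claim. □

### The new plan

Divide each segment at its cuts. The initial part gets the task (τ,0) and keeps the start string u_x. The part that begins at the a-th cut, at position ℓ, gets the task (τ,a) and the start string z_a(x,ℓ). Every task (τ,a) uses at position ℓ a set of at most n tests from V_ℓ that induces the same relation on P_ℓ as V_ℓ does. Fact 2 provides such a set.

On the good event, this is a plan. By Claim 2 and the inclusion W_ℓ ⊆ V_ℓ, the new type of a point determines its old type, and hence its old action. There are two cases.

- The old action is not "continue". Then the new action is the old one, with any task τ′ replaced by (τ′,0).
- The old action is "continue". Then the points of the new type form exactly one group, and all its members receive the same action.

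This proves (P1), and (P2) is immediate. For (P3), the task (τ,0) inherits the start strings of τ. For a ≥ 1, the task (τ,a) has one start string for each group that was cut with counter a−1. There are at most n such groups at each position.

**Claim 3.** Except with probability at most 9sK·e^{−√K/2}, no counter reaches 8K, and every new segment satisfies Σ|C|^{1/4} ≤ T/√K. The sum is over the groups C of the interior points of the segment.

**Proof.** Fix ξ_1,…,ξ_R, and reveal ξ_0 one position at a time. The groups at ℓ depend only on ranks at earlier positions. Given those ranks, a large group C is cut with probability at most K|C|^{1/4}/T. It stays uncut with probability at most exp(−K|C|^{1/4}/T).

In particular, whatever happened earlier, x is cut at ℓ with probability at most K|c(x,ℓ)|^{1/4}/T. These bounds are fixed in advance and sum to at most K. A union bound over sets of 8K positions shows that x is cut 8K times with probability at most K^{8K}/(8K)! ≤ e^{−K}.

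Next fix x and a counter value a. Groups that are not large contribute at most

$$\sum_\ell |c(x,\ell)|^{1/4}/K\;\le\; T/K\;\le\; T/(2\sqrt K).$$

Let A_ℓ be the sum of |C|^{1/4} over the large groups with counter a that contain x at positions up to ℓ. By the bound on staying uncut,

$$\exp(KA_\ell/T)\cdot\mathbf 1[\text{the counter of } x \text{ is at most } a \text{ after step } \ell]$$

is a nonnegative supermartingale that starts at 1. If the large groups at interior points of the segment contribute more than T/(2√K), then it exceeds e^{√K/2} at some time. By the maximal inequality, this has probability at most e^{−√K/2}. Sum over x and a. □

On the good event, the sum in Claim 3 is exactly the weight of the new segment.

### Putting the rounds together

Start with T = T_0, divide T by √K after each round, and stop when T < 1. The number r of rounds satisfies K^{r/2} ≤ T_0√K, which gives (a). Since K ≥ 64, the final number of tasks is at most

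$$(8K)^r\le K^{3r/2}\le G:=m^3s^{3/4}K^{3/2}.$$

The total number of tasks processed in all rounds is also at most G. By (P3), the final dfa has at most nmG+3 states.

Take R = ⌈8nmG⌉. After each round the algorithm checks (P1)–(P3) and the weight bound, and reports failure if one of them is violated. It also reports failure if it generates more than 16G(R+1)sK^{4J} routes in all. This gives (b), and ensures that every output is consistent and of the stated size.

There are four sources of failure, each of probability at most 1/8.

- Some good event fails. This is bounded by Claim 1.
- The conclusion of Claim 3 fails for some task. This has probability at most 9m³s²K^{5/2}e^{−√K/2}. Since √K ≥ 2^{c_0/2} log(2ms), it is at most 1/8 for large c_0.
- There are too many routes. This is bounded by Markov's inequality.
- The ranks are drawn with finite precision, and some comparison with a threshold is undecided. Polynomially many bits per rank make this probability at most 1/8.

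This proves (c). □

**Corollary 4.2.** Part 1 of Theorem 1.3 holds.

**Proof.** Take t = ⌈√log(2ms)⌉+c_2, where the constant c_2 is large enough for Theorem 4.1 to apply. The time is polynomial, and there are O(√log(2ms)) rounds. Since 2^{3t/2} = O((ms)^{1/20}), the dfa has O(nm⁵s^{4/5}) states.

By Fact 1, some s polynomial in n, m, 1/ε and log(2/δ) ensures, with probability at least 1−δ/2, that every consistent dfa of this size has error at most ε. Run ⌈log(2/δ)⌉ independent copies of the algorithm side by side on the same sample, and output the result of one that succeeds. □

## 5. Learning in Parallel

The algorithm of Section 4 computes sequentially between rounds. A simpler recursion uses more rounds but is parallel throughout. As in [3], the model is the CRCW PRAM, and each processor may ask one query per step.

**Theorem 5.1.** Given n, m and a labeled sample of s strings from Σ^{≤m}, a deterministic CRCW PRAM with membership queries finds a consistent dfa with at most nm+3 states. It uses O(log m) time and poly(n,m,s) processors. Hence, by Fact 1, dfa are PAC-learnable by dfa in parallel time O(log m) with polynomially many processors.

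**Proof.** We construct state sets U_ℓ ⊆ Γ^ℓ and test sets W_ℓ, starting from U_0 = {λ} and W_m = {λ}. Call Split(0,m). The procedure Split(i,j) does nothing if j = i+1, and otherwise acts as follows.

1. Put k = ⌊(i+j)/2⌋ and
$$A=\{u\,x[i,k]: u\in U_i,\ x\in X\},\qquad B=\{x[k,j]\,v: x\in X,\ v\in W_j\}.$$
2. Query all strings of A·B.
3. Let U_k contain the first member of each ≡_B-class of A. Let W_k contain, for each pair of members of U_k, the first test in B that separates them.
4. Call Split(i,k) and Split(k,j) in parallel.

Thus |U_k| ≤ n and |W_k| ≤ n². One more round of queries determines the transitions. For ℓ < m−1, the letter a leads from u ∈ U_ℓ to the member of U_{ℓ+1} that is W_{ℓ+1}-equivalent to ua, if there is one. From u ∈ U_{m−1} it leads to the output f(ua).

**Claim.** Let (i,j) occur in the recursion, and let u ∈ U_i and x ∈ X. If j = m, then reading x[i,j] from u gives the output f(u·x[i,j]). If j < m and u·x[i,j] is W_j-equivalent to some u″ ∈ U_j, then reading x[i,j] from u leads to u″.

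**Proof.** For j = i+1 this is the definition. Otherwise, u·x[i,k] is B-equivalent to some u′ ∈ U_k. Since W_k ⊆ B, induction shows that x[i,k] leads from u to u′. Since x[k,j]·W_j ⊆ B, the strings u′·x[k,j] and u·x[i,j] are W_j-equivalent. Now apply induction to (k,j) and u′. □

The case (0,m) shows that the program agrees with f on X.

The recursion has depth ⌈log m⌉. Comparing rows and selecting first elements take constant time with polynomially many processors. To keep array sizes polynomial, we pack U_k and W_k after each step by Ragde's algorithm [17], which moves at most h marked items into an array of size O(h⁴) in constant time. Finally, pointer jumping along the #-transitions identifies the accepting states in O(log m) time. □

We end with a simple observation that locates the source of the lower bound. The construction is of the kind used in distributional learning; see Clark [10].

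**Proposition 5.2.** One round of queries suffices to find, in polynomial time, a *nondeterministic* automaton with at most n states that is consistent with the sample.

**Proof.** Use the unpadded sample, and query every sample prefix followed by every sample suffix. Let the states be the classes [u] of prefixes under these tests. The start state is [λ], and [u] accepts if u ∈ L. For every sample prefix ua, add an a-transition from [u] to [ua].

Every example x has at least one path. Along any path for x, the answer of the current class to the unread suffix of x never changes, because u·av = ua·v. So every path ends with the label of x. □

There are 2^{O(n²)} such automata, so Occam's razor turns this into a one-round PAC learner. The Θ(√log n) rounds of Theorem 1.3 are therefore the cost of a deterministic hypothesis. We leave open how many rounds are needed when that hypothesis must have at most n states.
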